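\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ft}{\hat f_t}
\newcommand{\fu}{\hat f_u}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ls}{\lambda_\star}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\pen}{pen}

\title{Critical temperature and optimal leading constant for the exponential weighting of affine estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the exponentially weighted aggregate of affine estimators satisfies an oracle inequality in probability, under sub-Gaussian noise with dependent coordinates. Such an inequality was known for temperatures $\beta>20\sigma^2$. We show that the critical temperature is exactly $2\sigma^2\alpha$, where $\alpha\in[0,1]$ is the summability exponent of the prior, and that the optimal leading constant is $\beta/(\beta-2\sigma^2\alpha)$. Without overpenalization these values become $4\sigma^2\alpha$ and $\beta/(\beta-4\sigma^2\alpha)$. We also find the minimal penalty at every temperature. Finally, an explicit correction of the weights gives leading constant one for every $\beta>4\sigma^2$, with no bound on the signal.
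\end{abstract}

\tableofcontents

\section{Introduction}

An unknown function $f_0$ is observed with noise at fixed design points,
\[
Y_i=f_0(x_i)+W_i,\qquad 1\le i\le n,
\]
where the vector $W$ is sub-Gaussian with parameter $\sigma^2$. We are given affine estimators $\ft=A_tY+b_t$, $t\in\T$, a prior $\pi$ and a temperature $\beta>0$. The exponentially weighted aggregate (EWA) averages the $\ft$ with weights proportional to $e^{-\widetilde r_t/\beta}d\pi(t)$, where $\widetilde r_t$ is a penalized risk estimate. We ask for which temperatures, priors and penalties it satisfies an oracle inequality in probability, and with which leading constant.

In expectation and for Gaussian noise, leading constant one was obtained by Leung and Barron \cite{LB} for projections, and by Dalalyan and Salmon \cite{DS} for affine estimators under structural conditions. Dai, Rigollet and Zhang \cite{DRZ} showed that these inequalities do not carry over to deviations. For independent noise, sharp deviation bounds are known for the $Q$-aggregation of affine estimators \cite{DRXZ,Bellec}, whose weights solve an optimization problem. Convex and linear aggregation are treated in \cite{Peng}.

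Less is known about the deviations of EWA itself. Golubev and Ostrovski \cite{GO} study ordered families in Gaussian noise. For general families, Dai, Rigollet, Xia and Zhang \cite{DRXZ} obtain the leading constant $1+128\sigma^2/(3\beta)$ when $\beta\ge64\sigma^2$ and the noise is Gaussian and white. The best result we know is that of Montuelle and Le Pennec \cite{MLP}, who allow dependent sub-Gaussian noise and $\beta>20\sigma^2$. They also reach leading constant one for $\beta>4\sigma^2$, with a penalty and a remainder that grow with the unknown signal. They ask what the minimal temperature is, and whether the barrier at $4\sigma^2$ is real.

We answer both questions with matching upper and lower bounds. For the least favorable priors, the critical temperature is $4\sigma^2$ without overpenalization and $2\sigma^2$ with it. For any other prior, both values are multiplied by its summability exponent. We compute the optimal leading constants and the minimal penalty. We also remove the signal from the sharp inequality of \cite{MLP}, by a data-driven correction that keeps the weights explicit.

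Several ingredients come from earlier work. For frozen estimators ($A_t=0$), upper bounds with the factor $(1-2\sigma^2/\beta)^{-1}$ belong to the theory of tempered posteriors \cite{Zhang,BPY}. Summability of a power of the prior is used in \cite{BC,Zhang}. We pass from sub-Gaussian to Gaussian quadratic forms by the randomization of \cite{HKZ}, as does \cite{MLP}. Minimal penalties for selection rules are due to Birg\'e and Massart \cite{BM} and to Arlot and Bach \cite{AB}. Our counterexamples oppose one good estimator to many independent bad ones, as in \cite{GL}, and are variants of the random energy model \cite{Derrida}. The correction of the weights is inspired by the variance term of $Q$-aggregation and by the two-point aggregates of \cite{Audibert,DRZ,KRV}.

\section{Framework and notation}

We identify $f_0$ with the vector of its values, so that $Y=f_0+W\in\R^n$, and write $\|\cdot\|$ for the Euclidean norm. The noise satisfies, for some $\sigma>0$,
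\begin{equation}\label{eq:subg}
\forall v\in\R^n,\qquad \E e^{\langle v,W\rangle}\le e^{\sigma^2\|v\|^2/2}.
\end{equation}
In particular it is centered. The set $\T$ is a standard Borel space, and $t\mapsto(A_t,b_t,\pen(t))$ is deterministic and measurable. The common recentring allowed in \cite{MLP} is absorbed in $b_t$. The risk estimate is Stein's estimate plus $\pen(t)$, that is
\[
\widetilde r_t=\|Y-\ft\|^2+p(t)-n\sigma^2,\qquad p(t)=2\sigma^2\tr(A_t)+\pen(t).
\]
The total penalty $p(t)$ is always finite and nonnegative. The aggregate is
\[
f_{EWA}=\int\ft\,d\rho(t),\qquad d\rho(t)\propto e^{-\widetilde r_t/\beta}d\pi(t).
\]
We write $\ell_t=\|f_0-\ft\|^2$. The letter $\mu$ denotes a probability measure on $\T$, and $\KL$ is the Kullback--Leibler divergence. The notation $0\preceq A\preceq I$ means that $A$ is symmetric with spectrum in $[0,1]$.

\paragraph{Penalties.}
Let $0<\lambda\le\kappa$ and let $A$ be any square matrix. If $q_1,\dots,q_n$ are the eigenvalues of
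\begin{equation}\label{eq:Q}
Q=(I-\lambda A)^\top(I-\lambda A)+\lambda(\kappa-\lambda)A^\top A,
\end{equation}
we set
\[
P_{\lambda,\kappa}(A)=\frac{\sigma^2}{\lambda}\sum_{i=1}^n\ln\frac1{\min(q_i,1)} .
\]
This is finite for every $A$ when $\kappa>\lambda$. If $0\preceq A\preceq I$, $\lambda<1$ and $\kappa\le1$, then $P_{\lambda,\kappa}(A)=\sigma^2\tr\psi_{\lambda,\kappa}(A)$, where
\[
\psi_{\lambda,\kappa}(a)=-\frac1\lambda\ln\bigl(1-\lambda(2a-\kappa a^2)\bigr).
\]
We extend this by $\psi_{0,\kappa}(a)=2a-\kappa a^2$. For $a\in[0,1]$,
\begin{equation}\label{eq:psi}
\psi_{\lambda,\lambda}(a)=-\frac2\lambda\ln(1-\lambda a)\le 2a+\frac{\lambda}{1-\lambda}a^2,
\qquad \psi_{\lambda,2\lambda}(a)\le2a .
\end{equation}
The first bound is $-\ln(1-y)\le y+\frac{y^2}{2(1-y)}$ at $y=\lambda a$. The second is $e^{-y}\le1-y+y^2/2$ at $y=2\lambda a$.

\paragraph{Priors.}
For $\theta\ge1$ put $H_\theta(\pi)=0$. For $0<\theta<1$ put $H_\theta(\pi)=\ln\sum_t\pi_t^\theta$ if $\pi$ is carried by a countable set, and $H_\theta(\pi)=\infty$ otherwise. The \emph{summability exponent} of $\pi$ is
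\[
\alpha(\pi)=\inf\{\theta>0:H_\theta(\pi)<\infty\}\in[0,1].
\]
It equals $0$ for finitely supported or geometric priors, and $1/r$ for $\pi_t\propto t^{-r}$, $r>1$. It equals $1$ for $\pi_t\propto1/(t\ln^2t)$ and for every prior with a nonatomic part.

\section{Penalization strategies and first results}

In this section $\T$ is countable and $0\preceq A_t\preceq I$. Our point of comparison is the following.

\begin{prop}[Montuelle and Le Pennec \cite{MLP}]\label{prop:MLP}
Let $\beta>20\sigma^2$, and let $\gamma$ be the smaller root of $(\beta-4\sigma^2)\gamma=2\sigma^2(1+2\gamma)^2$. If $\pen(t)\ge\frac{4\sigma^4}{\beta-4\sigma^2}\tr(A_t^2)$, then with probability at least $1-\eta$,
\[
(1-2\gamma)\|f_0-f_{EWA}\|^2\le\inf_t\Bigl\{(1+2\gamma)\ell_t+p(t)+2\beta\ln\frac1{\pi_t}+\beta\ln\frac1\eta\Bigr\}.
\]
\end{prop}

Its leading constant equals $\sqrt{(\beta-4\sigma^2)/(\beta-20\sigma^2)}$. The temperature, the penalty and the constant can all be lowered.

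\begin{prop}\label{prop:simple}
Assume that one of the following holds:
\begin{itemize}
\item[(a)] $\beta>2\sigma^2$, $\pen(t)\ge\frac{2\sigma^4}{\beta-2\sigma^2}\tr(A_t^2)$ and $C=\frac{\beta}{\beta-2\sigma^2}$;
\item[(b)] $\beta>4\sigma^2$, $\pen(t)\ge0$ and $C=\frac{\beta}{\beta-4\sigma^2}$.
\end{itemize}
Then for all $\nu>0$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|f_0-f_{EWA}\|^2\le C\inf_t\Bigl\{(1+\nu)\ell_t+p(t)+\Bigl(\beta+\frac{2\sigma^2}\nu\Bigr)\ln\frac1{\pi_t\eta}\Bigr\}.
\]
\end{prop}

At $\beta=24\sigma^2$, for instance, the constant $\sqrt5$ is replaced by any number above $12/11$. We shall see that both thresholds and both values of $C$ are optimal.

To get leading constant one, \cite{MLP} add to the penalty and to the remainder the term
\begin{equation}\label{eq:signal}
\frac{8\sigma^2}{\beta-4\sigma^2}\bigl(S^2\tr(A_t^2)+\|b_t\|^2\bigr),
\end{equation}
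written here without recentring. The number $S$ must satisfy $\|A_tf_0\|^2\le S^2\tr(A_t^2)$ for all $t$. One reweighting step makes this term unnecessary.

\begin{prop}\label{prop:pair}
Let $\beta\ge8\sigma^2$ and $\pen(t)\ge\frac{2\sigma^4}{\beta-2\sigma^2}\tr(A_t^2)$. Let $f^{(2)}$ be the average of the $\ft$ with weights proportional to
\[
\rho_t\sum_{s\in\T}\rho_s\,e^{\|\ft-\hat f_s\|^2/(4\beta)}.
\]
Then with probability at least $1-\eta$,
\[
\|f_0-f^{(2)}\|^2\le\inf_t\Bigl\{\ell_t+p(t)+2\beta\ln\frac1{\pi_t}+\beta\ln\frac1\eta\Bigr\}.
\]
\end{prop}

\section{General oracle inequalities and their optimality}

The set $\T$ is now arbitrary. Our upper bound applies at any temperature, and the matrices need be neither symmetric nor bounded.

\begin{thm}\label{thm:upper}
Assume that $\langle A_tw,w\rangle\ge0$ for all $t$ and $w$. Let $\beta>0$, $0<\lambda\le\kappa<1$, $\nu>0$ and $\eta\in(0,1)$, and put
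\[
\tau=2\sigma^2/\lambda,\qquad\tau'=2\sigma^2/\nu,\qquad H=H_{\beta/\tau}(\pi).
\]
If $p(t)\ge P_{\lambda,\kappa}(A_t)$ for all $t$, then the following hold.
\begin{itemize}
\item[(i)] With probability at least $1-\eta$, simultaneously for all $\mu$,
\begin{multline*}
(1-\kappa)\|f_0-f_{EWA}\|^2\le\int\bigl((1+\nu)\ell_t+p(t)\bigr)d\mu(t)\\
+(\beta+\tau')\KL(\mu,\pi)+(\tau+\tau')\ln\frac1\eta+\tau H .
\end{multline*}
\item[(ii)] For each fixed $\mu$, with probability at least $1-\eta$, the same inequality holds with $\beta\KL(\mu,\pi)$ in place of $(\beta+\tau')\KL(\mu,\pi)$.
\item[(iii)] For all $\mu$,
\[
(1-\kappa)\E\|f_0-f_{EWA}\|^2\le\int\bigl(\E\ell_t+p(t)\bigr)d\mu(t)+\beta\KL(\mu,\pi)+\tau H .
\]
\end{itemize}
\end{thm}

Note that $H=0$ for every prior as soon as $\lambda\ge2\sigma^2/\beta$. By \eqref{eq:psi}, Proposition~\ref{prop:simple} follows from (i) with $\lambda=2\sigma^2/\beta$, and $\kappa=\lambda$ or $\kappa=2\lambda$.

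The theorem also improves every term of Proposition~\ref{prop:MLP}, and of its general form \cite[Theorem 4.1]{MLP}, for the same estimator. Take $\lambda=\kappa=\nu=4\sigma^2/\beta$. The penalty of Proposition~\ref{prop:MLP} is allowed by \eqref{eq:psi}. Moreover $\lambda<2\gamma$, $\beta+\tau'=3\beta/2$ and $\tau+\tau'=\beta$.

\subsection{Critical temperature, leading constant and minimal penalty}

Fix $\sigma$, $\beta$, a prior $\pi$ which is not a Dirac mass, and a measurable $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$. Consider families with $0\preceq A_t\preceq I$ and the total penalty $p(t)=\sigma^2\tr\varphi(A_t)$. Stein's estimate without overpenalization is the case $\varphi(a)=2a$.

Call $C\ge1$ \emph{admissible} if there is a finite $K$ such that, for every $n$, $f_0$, family, noise satisfying \eqref{eq:subg}, $\mu$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
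\begin{equation}\label{eq:adm}
\|f_0-f_{EWA}\|^2\le C\int\ell_t\,d\mu(t)+K\Bigl(\int p\,d\mu+\KL(\mu,\pi)+\ln\frac e\eta\Bigr).
\end{equation}
The constant $K$ may depend on $\sigma,\beta,\pi,\varphi$ and $C$ in any way. Let $C_\star$ be the infimum of the admissible constants, with $\inf\emptyset=\infty$. The next theorem is our main result.

\begin{thm}\label{thm:exact}
Let $\ls=2\sigma^2\alpha(\pi)/\beta$.
\begin{itemize}
\item[(i)] If $\beta\le2\sigma^2\alpha(\pi)$, then $C_\star=\infty$ for every $\varphi$.
\item[(ii)] If $\beta>2\sigma^2\alpha(\pi)$, then for every $\varphi$,
\[
C_\star\ge\frac{\beta}{\beta-2\sigma^2\alpha(\pi)},
\]
with equality whenever $\varphi\ge\psi_{\ls,\ls}$.
\item[(iii)] If $\beta>2\sigma^2\alpha(\pi)$, then $C_\star<\infty$ if and only if
\[
\inf_{0<a\le1}\frac{\varphi(a)-\psi_{\ls,1}(a)}{a^2}>0 .
\]
\item[(iv)] If $\varphi(a)=2a$, then $C_\star=\infty$ for $\beta\le4\sigma^2\alpha(\pi)$, and otherwise
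\[
C_\star=\frac{\beta}{\beta-4\sigma^2\alpha(\pi)}.
\]
\end{itemize}
All four statements remain true if \eqref{eq:adm} is required only for $W\sim\mathcal N(0,\sigma^2I)$.
\end{thm}

The lower bounds in (i) and (ii) use frozen estimators, so they apply to any penalty that is a function of $A_t$. The proof shows that (i) also holds for projections in a single basis. Thus the three temperatures $20\sigma^2$, $8\sigma^2$ and $6\sigma^2$ given in \cite{MLP} for smoothers, projections and projections in one basis all have the optimal value $2\sigma^2$. Arbitrarily low temperatures are possible, uniformly over families, exactly when $\alpha(\pi)=0$.

For $\ls>0$, the minimal penalty of (iii) and the penalty attaining the optimal constant in (ii) are
\[
-\frac{\sigma^2}{\ls}\ln\det\bigl(I-\ls(2A_t-A_t^2)\bigr)
\qquad\text{and}\qquad
-\frac{2\sigma^2}{\ls}\ln\det(I-\ls A_t).
\]
As $\ls\to0$ they tend to the minimal penalty $\sigma^2\tr(2A_t-A_t^2)$ of \cite{AB} and to Mallows' penalty $2\sigma^2\tr(A_t)$. For a general $\varphi$ between the two, the proof bounds $C_\star$ on both sides but does not give its value.

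Under \eqref{eq:subg}, the leading constant cannot be improved in expectation either.

\begin{prop}\label{prop:as}
Let $\alpha(\pi)>0$, and let $C,K>0$ with $C(1-\ls)<1$. There are frozen estimators, a noise satisfying \eqref{eq:subg} and a measure $\mu$ such that, with $p=0$, almost surely
\[
\|f_0-f_{EWA}\|^2>C\int\ell_t\,d\mu(t)+K\bigl(1+\KL(\mu,\pi)\bigr).
\]
\end{prop}

In the worst case over priors, the dependence of Theorem~\ref{thm:upper}(ii) on the oracle loss, the prior mass and the confidence level is jointly exact to first order.

\begin{prop}\label{prop:profile}
Let $\beta>2\sigma^2$, $p=0$, $R,L,x>0$, and
\[
B=\min_{2\sigma^2/\beta\le\lambda<1}\Bigl\{\frac{(\sqrt R+\sigma\sqrt{2x})^2+\beta L}{1-\lambda}+\frac{2\sigma^2x}{\lambda}\Bigr\}.
\]
For $D>0$, consider finite frozen families and priors such that some $t$ has $\ell_t\le RD$ and $\pi_t\ge e^{-LD}$. Under \eqref{eq:subg}, all of them satisfy
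\[
\Prob\bigl(\|f_0-f_{EWA}\|^2>BD\bigr)\le e^{-xD}.
\]
If $B$ is replaced by any $B'<B$, this statement is false for all large $D$.
\end{prop}

\subsection{A sharp inequality with no bound on the signal}

For $k\ge2$, define a probability measure on $\T^k$ by
\[
d\Pi(t_1,\dots,t_k)\propto\exp\Bigl(\frac1{2k\beta}\sum_{i<j}\|\hat f_{t_i}-\hat f_{t_j}\|^2\Bigr)d\rho(t_1)\cdots d\rho(t_k).
\]
Let $\rho_k$ be its first marginal and $f^{(k)}=\int\ft\,d\rho_k(t)$. This is an EWA whose penalty has an additional explicit, data-driven term. For $M$ estimators the weights involve $M^k$ terms, and $k=2$ is the estimator of Proposition~\ref{prop:pair}.

\begin{thm}\label{thm:sharp}
Assume $0\preceq A_t\preceq I$, $\beta\ge4\sigma^2\frac{k}{k-1}$ and $\pen(t)\ge\frac{2\sigma^4}{\beta-2\sigma^2}\tr(A_t^2)$. Then for all $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\|f_0-f^{(k)}\|^2\le\inf_\mu\Bigl\{\int\bigl(\ell_t+p(t)\bigr)d\mu(t)+2\beta\KL(\mu,\pi)\Bigr\}+\beta\ln\frac1\eta .
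\]
Furthermore,
\[
\E\|f_0-f^{(k)}\|^2\le\inf_\mu\Bigl\{\int\bigl(\E\ell_t+p(t)\bigr)d\mu(t)+\beta\KL(\mu,\pi)\Bigr\}.
\]
If $W\sim\mathcal N(0,\sigma^2I)$, $k=2$ and $\beta\ge18\sigma^2$, and we take $\pen=0$ instead, both inequalities hold without the term $p(t)$.
\end{thm}

Taking $k\ge\beta/(\beta-4\sigma^2)$ covers every $\beta>4\sigma^2$. This is the whole range of \cite[Theorem 4.2]{MLP}, with a smaller trace penalty and without the term \eqref{eq:signal}. We do not claim that these temperatures are optimal. In the Gaussian case, $\beta=18\sigma^2$ gives the remainder $36\sigma^2\ln(1/\pi_t)+18\sigma^2\ln(1/\eta)$. The corresponding constants for $Q$-aggregation in \cite[Theorem 5.1]{Bellec}, which treats finite families of more general matrices, are $60$ and $30$.

Under \eqref{eq:subg} alone, no procedure can avoid a trace term. Take the family $\{0,aY\}$, $a\in(0,1]$, and $G\sim\mathcal N(0,\sigma^2I)$. The pairs $(f_0,W)=(0,G)$ and $(G,0)$ give the same observation. An estimator with risk at most $K$ in the first case has mean loss at least $n\sigma^2-2\sigma\sqrt{nK}$ in the second, by Cauchy--Schwarz. There the mean loss of $aY$ is $(1-a)^2n\sigma^2$. For fixed $K$, the excess is thus at least $\sigma^2\tr(2A-A^2)-O(\sqrt n)$, with $A=aI$.

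\appendix

\section{Proof of the oracle inequalities}

In all proofs we take $\sigma=1$, after dividing $Y$, $f_0$ and $b_t$ by $\sigma$, and $\beta$ and $p$ by $\sigma^2$.

\subsection{Tools}

We use the variational inequality for the relative entropy (see \cite{Catoni}): for $\mu$-integrable $h$,
\begin{equation}\label{eq:DV}
\int h\,d\mu\le\KL(\mu,\pi)+\ln\int e^h\,d\pi,
\end{equation}
with equality if $d\mu\propto e^hd\pi$. If $\mathcal E$ is finite and nonnegative, the Gibbs measure proportional to $e^{-\mathcal E/\beta}d\pi$ has a bounded density and integrates $\mathcal E$. By \eqref{eq:DV} it minimizes $\int\mathcal E\,d\mu+\beta\KL(\mu,\pi)$.

The first lemma keeps the realized loss inside the exponential moment. The resulting bound does not depend on the bias.

\begin{lem}\label{lem:mgf}
Let $A$ be a square matrix, $b\in\R^n$, $d=AW+b$ and $0<\lambda\le\kappa$. Then
\[
\E\exp\Bigl(\frac\lambda2\bigl(2\langle W,d\rangle-\kappa\|d\|^2\bigr)\Bigr)\le\exp\Bigl(\frac\lambda2P_{\lambda,\kappa}(A)\Bigr).
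\]
If $W\sim\mathcal N(0,I)$, the left side is at most $(\det Q)^{-1/2}$, with $Q$ as in \eqref{eq:Q}.
\end{lem}

\begin{proof}
We may assume that $Q$ is invertible. The exponent on the left is $\frac12(\|W\|^2-F(W))$, where
\[
F(w)=\|w-\lambda(Aw+b)\|^2+\lambda(\kappa-\lambda)\|Aw+b\|^2 .
\]
This is a nonnegative polynomial with quadratic part $w^\top Qw$. If $w_0$ is its minimizer, then $F(w)\ge(w-w_0)^\top Q(w-w_0)$. Integration gives the Gaussian claim.

In general, let $\bar Q\preceq Q$ be obtained by replacing each eigenvalue $q_i$ by $\min(q_i,1)$. Let $\xi\sim\mathcal N(w_0,\bar Q^{-1}-I)$ be independent of $W$. The law $\mathcal N(w_0,\bar Q^{-1})$ is the mixture of the laws $\mathcal N(\xi,I)$. Writing its density with respect to $\mathcal N(0,I)$ in two ways gives
\[
(\det\bar Q)^{1/2}\exp\Bigl(\tfrac12\|w\|^2-\tfrac12(w-w_0)^\top\bar Q(w-w_0)\Bigr)=\E_\xi\,e^{\langle\xi,w\rangle-\|\xi\|^2/2}.
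\]
At $w=W$ the right side has expectation at most one, by \eqref{eq:subg} and Tonelli's theorem. Finally $(\det\bar Q)^{-1/2}=e^{\lambda P_{\lambda,\kappa}(A)/2}$.
\end{proof}

The second lemma allows the analysis to run at a temperature other than $\beta$.

\begin{lem}\label{lem:prior}
If $H_\theta(\pi)<\infty$, there is a probability measure $\pi'$ such that $\KL(\mu,\pi')\le\theta\KL(\mu,\pi)+H_\theta(\pi)$ for all $\mu$.
\end{lem}

\begin{proof}
For $\theta\ge1$ take $\pi'=\pi$. Otherwise take $\pi'_t=\pi_t^\theta e^{-H_\theta(\pi)}$. For $\mu\ll\pi$, average the identity
\[
\ln\frac{\mu_t}{\pi'_t}=\theta\ln\frac{\mu_t}{\pi_t}+(1-\theta)\ln\mu_t+H_\theta(\pi)
\]
under $\mu$, and use $\ln\mu_t\le0$.
\end{proof}

Below we put $d_t=\ft-f_0$, which is $A_tW$ plus a deterministic vector, and
\begin{equation}\label{eq:energy}
\mathcal E(t)=\|Y-\ft\|^2+p(t)=\ell_t-2\langle W,d_t\rangle+p(t)+\|W\|^2 .
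\end{equation}
We only consider measures $\mu$ for which the bound to be proved is finite.

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $H<\infty$. Take $\pi'$ from Lemma~\ref{lem:prior} with $\theta=\beta/\tau$, and set
\begin{align*}
U&=\tau\ln\int\exp\Bigl(\frac{2\langle W,d_t\rangle-\kappa\ell_t-p(t)}{\tau}\Bigr)d\pi'(t),\\
U'&=\tau'\ln\int\exp\Bigl(\frac{-2\langle W,d_t\rangle-\nu\ell_t}{\tau'}\Bigr)d\pi(t).
\end{align*}
Lemma~\ref{lem:mgf} and the assumption on $p$ give $\E e^{U/\tau}\le1$. Since $(I+\nu A_t)^\top(I+\nu A_t)\succeq I$, we have $P_{\nu,\nu}(-A_t)=0$. The same lemma applied to $-d_t$ therefore gives $\E e^{U'/\tau'}\le1$.

By \eqref{eq:DV} and Lemma~\ref{lem:prior},
\[
\int\bigl(2\langle W,d_t\rangle-\kappa\ell_t-p(t)\bigr)d\rho(t)\le\beta\KL(\rho,\pi)+\tau H+U .
\]
Add this to the inequality $\int\mathcal E\,d\rho+\beta\KL(\rho,\pi)\le\int\mathcal E\,d\mu+\beta\KL(\mu,\pi)$. Using \eqref{eq:energy} and $\|f_0-f_{EWA}\|^2\le\int\ell_t\,d\rho(t)$, we obtain
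\begin{multline}\label{eq:basic}
(1-\kappa)\|f_0-f_{EWA}\|^2\le\int\bigl(\ell_t-2\langle W,d_t\rangle+p(t)\bigr)d\mu(t)\\
+\beta\KL(\mu,\pi)+\tau H+U .
\end{multline}
Since $\E U\le0$ and $\E\langle W,d_t\rangle=\E\langle W,A_tW\rangle\ge0$, this proves (iii).

For (i), \eqref{eq:DV} gives, for all $\mu$,
\[
-2\int\langle W,d_t\rangle\,d\mu(t)\le\nu\int\ell_t\,d\mu(t)+\tau'\KL(\mu,\pi)+U'.
\]
By convexity of the exponential,
\[
\E e^{(U+U')/(\tau+\tau')}\le\frac{\tau\,\E e^{U/\tau}+\tau'\,\E e^{U'/\tau'}}{\tau+\tau'}\le1 .
\]
Hence $U+U'\le(\tau+\tau')\ln(1/\eta)$ with probability at least $1-\eta$, and (i) follows from \eqref{eq:basic}. For (ii), replace $\pi$ by $\mu$ in the definition of $U'$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Put $c=(k-1)/(2k)$ and $\lambda=2/\beta$, so that $\lambda\le c$. For any vectors $v_1,\dots,v_k$ and $y$,
\begin{equation}\label{eq:var}
\sum_{i<j}\|v_i-v_j\|^2\le k\sum_i\|v_i-y\|^2 ,
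\end{equation}
because equality holds when $y$ is the mean of the $v_i$. The measure $\Pi$ is the Gibbs measure with prior $\pi^{\otimes k}$ and energy
\[
\sum_i\mathcal E(t_i)-\frac1{2k}\sum_{i<j}\|\hat f_{t_i}-\hat f_{t_j}\|^2 .
\]
By \eqref{eq:var} with $y=Y$, this energy is at least $\frac12\sum_i\mathcal E(t_i)$. So $\Pi$ is well defined, has finite relative entropy, and integrates each term of the energy.

Let $\Pi'$ be the law of $(t_2,\dots,t_k)$ under $\Pi$. Since the prior is a product,
\[
\KL(\Pi,\pi^{\otimes k})\ge\KL(\rho_k,\pi)+\KL(\Pi',\pi^{\otimes(k-1)}).
\]
Compare $\Pi$ with $\mu\otimes\Pi'$ in the minimizing property of the Gibbs measure. The terms that do not involve $t_1$ cancel. As $\Pi$ is exchangeable, we are left with
\begin{multline*}
\int\mathcal E\,d\rho_k-c\int\|\hat f_{t_1}-\hat f_{t_2}\|^2d\Pi+\beta\KL(\rho_k,\pi)\\
\le\int\mathcal E\,d\mu-c\iint\|\ft-\fu\|^2d\rho_k(t)d\mu(u)+\beta\KL(\mu,\pi).
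\end{multline*}
Integrating \eqref{eq:var} with $y=f^{(k)}$ gives
\[
c\int\|\hat f_{t_1}-\hat f_{t_2}\|^2d\Pi\le\int\|\ft-f^{(k)}\|^2d\rho_k=\int\ell_t\,d\rho_k-\|f_0-f^{(k)}\|^2 .
\]
Let $\Delta_{t,u}=2\langle W,\ft-\fu\rangle-c\|\ft-\fu\|^2-p(t)$. The last two displays and \eqref{eq:energy} yield
\begin{multline}\label{eq:basic2}
\|f_0-f^{(k)}\|^2\le\int\bigl(\ell_u+p(u)\bigr)d\mu(u)+\beta\KL(\mu,\pi)\\
+\iint\Delta_{t,u}\,d\rho_k(t)d\mu(u)-\beta\KL(\rho_k,\pi).
\end{multline}

We have $I-\lambda(A_t-A_u)\succeq I-\lambda A_t\succ0$. Monotonicity of the ordered eigenvalues and \eqref{eq:psi} give
\[
P_{\lambda,\lambda}(A_t-A_u)\le P_{\lambda,\lambda}(A_t)\le p(t).
\]
Since $c\ge\lambda$, Lemma~\ref{lem:mgf} shows that $\E e^{\Delta_{t,u}/\beta}\le1$. By \eqref{eq:DV}, the last line of \eqref{eq:basic2} is at most
\[
\beta\KL(\mu,\pi)+\beta\ln\iint e^{\Delta_{t,u}/\beta}d\pi(t)d\pi(u),
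\]
and Markov's inequality gives the bound in probability. That line is also at most $\beta\ln\iint e^{\Delta_{t,u}/\beta}d\pi(t)d\mu(u)$, whose expectation is nonpositive. This gives the bound in expectation.

In the Gaussian case, $c=1/4$, $\lambda\le1/9$ and $p(t)=2\tr(A_t)$. Apply the Gaussian part of Lemma~\ref{lem:mgf} with $A=A_t-A_u$ and $\kappa=1/4$. Each eigenvalue $a$ of $A$ lies in $[-1,1]$. Since $e^{-y}\le1-y+0.54\,y^2$ for $|y|\le2/9$,
\[
1-2\lambda a+\lambda a^2/4\ge e^{-2\lambda a}.
\]
Thus $(\det Q)^{-1/2}\le e^{\lambda\tr A}$, which gives $\E e^{(\Delta_{t,u}+p(u))/\beta}\le1$. In \eqref{eq:basic2}, move $p(u)$ into the double integral and conclude as before. \qed

\section{Proof of the optimality results}

\subsection{Gaussian counterexamples}

\begin{lem}\label{lem:sets}
Let $0<\theta<\alpha(\pi)$. For infinitely many integers $m$, there are $M=\lceil e^{\theta m}\rceil$ disjoint sets $T_1,\dots,T_M$ with $e^{-m-1}\le\pi(T_i)\le e^{-m}$. The complement $T_0$ of their union satisfies $\pi(T_0)\to1$.
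\end{lem}

\begin{proof}
Since $\theta<1$, we have $Me^{-m}\to0$. This proves the last claim. It also shows that a nonatomic part of $\pi$, if there is one, contains $M$ disjoint sets of mass $e^{-m}$ for all large $m$. If there is none, let $N_m$ count the atoms with mass in $(e^{-m-1},e^{-m}]$. If $N_m<e^{\theta m}$ for all large $m$, then $\sum_t\pi_t^{\theta'}<\infty$ for every $\theta'>\theta$. This contradicts $\theta<\alpha(\pi)$.
\end{proof}

\begin{lem}\label{lem:lower}
Suppose that $C$ is admissible for Gaussian white noise. Then
\begin{equation}\label{eq:L1}
C(1-\ls)\ge1,
\end{equation}
so that $\ls<1$, and for every $a\in(0,1]$,
\begin{equation}\label{eq:L2}
C\bigl(1-\ls(2a-a^2)\bigr)\bigl(\varphi(a)-\psi_{\ls,1}(a)\bigr)\ge a^2 .
\end{equation}
\end{lem}

\begin{proof}
Assume first that $\alpha(\pi)>0$. Fix $0<\theta<\alpha(\pi)$, and put $s=\theta/\beta$ and $\lambda=2s$. We treat two cases together:
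\begin{itemize}
\item the \emph{frozen} case, $a=0$ and $b=1$;
\item the \emph{linear} case, $0<a\le1$ and $b=0$, in which we require $\lambda<1$.
\end{itemize}
For a standard normal $Z$, let
\[
X=2Z(aZ+b)-(aZ+b)^2,\qquad\Lambda(u)=\ln\E e^{uX},\qquad\bar x=\Lambda'(s)>\E X .
\]
In the frozen case, $X=2Z-1$ and $\Lambda(s)/s=\lambda-1$. In the linear case, with $z=2a-a^2$, we have $X=zZ^2$, $\Lambda(s)/s=\psi_{\lambda,1}(a)$ and $\bar x=z/(1-\lambda z)$.

In both cases the Legendre transform $\Lambda^*$ is finite and continuous on $[\E X,\infty)$, and $\Lambda^*(\bar x)=s\bar x-\Lambda(s)>0$. By Cram\'er's theorem \cite{DZ}, a sum of $D$ independent copies of $X$ is at least $yD$ with probability $e^{-D\Lambda^*(y)+o(D)}$, for each $y>\E X$.

\emph{The family.} Take $m\to\infty$, $M$ and $T_0,\dots,T_M$ from Lemma~\ref{lem:sets}, and set
\[
D=\lfloor\theta m/\Lambda^*(\bar x)\rfloor,\qquad R=\bigl(\varphi(a)-\Lambda(s)/s\bigr)_+ .
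\]
Then
\begin{equation}\label{eq:scales}
M=e^{D\Lambda^*(\bar x)+O(1)},\qquad\beta m=D\bigl(\bar x-\Lambda(s)/s\bigr)+O(1).
\end{equation}
Let $f_0=0$ and $n=1+MD$. Split the coordinates into one coordinate numbered $0$, with basis vector $e_0$, and $M$ blocks of size $D$. For $t\in T_0$ let $\ft=\sqrt{RD}\,e_0$. For $t\in T_i$, $i\ge1$, let $\ft$ have coordinates $aY_j+b$ in block $i$ and $0$ elsewhere. The masses $\rho(T_i)$ are then proportional to
\[
w_0=\pi(T_0)e^{(2\sqrt{RD}\,W_0-RD)/\beta},\qquad w_i=\pi(T_i)e^{(S_i-\varphi(a)D)/\beta}.
\]
Here $W_0,S_1,\dots,S_M$ are independent, and each $S_i$ is a sum of $D$ independent copies of $X$.

\emph{An event on which one block dominates.} Fix $\epsilon>0$, and for $1\le i\le M$ let
\[
G_i=\Bigl\{S_i\ge(\bar x+\epsilon)D,\quad\sum_{j\ge1,\,j\ne i}e^{sS_j}\le2Me^{D\Lambda(s)},\quad W_0\le0\Bigr\}.
\]
On $G_i$, the inequality $\theta<1$ and \eqref{eq:scales} give
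\begin{equation}\label{eq:others}
\sum_{j\ge1,\,j\ne i}e^{S_j/\beta}\le\Bigl(\sum_{j\ge1,\,j\ne i}e^{sS_j}\Bigr)^{1/\theta}\le e^{\bar xD/\beta+O(1)}.
\end{equation}
In particular the $G_i$ are disjoint for large $D$. By independence and Markov's inequality, their union $G$ satisfies
\[
\Prob(G)\ge\frac M4\,\Prob\bigl(S_1\ge(\bar x+\epsilon)D\bigr)=e^{-\delta(\epsilon)D+o(D)},
\]
where $\delta(\epsilon)=\Lambda^*(\bar x+\epsilon)-\Lambda^*(\bar x)$.

On $G_i$, \eqref{eq:scales} gives $\beta\ln w_i\ge(\epsilon-R)D-O(1)$, while $\beta\ln w_0\le-RD$. Together with \eqref{eq:others}, this shows that $\rho(T_i)\ge1-O(e^{-\epsilon D/\beta})$. Keeping only block $i$ of $f_{EWA}$, we get, uniformly on $G$,
\[
\|f_{EWA}\|^2\ge(1-o(1))\,lD,
\]
with $l=1$ in the frozen case and $l=a^2\bar x/z=a^2/(1-\lambda z)$ in the linear case.

\emph{Conclusion.} Apply \eqref{eq:adm} with $\mu=\pi(\cdot\mid T_0)$ and $\eta=\Prob(G)/2$. It must hold at some point of $G$. Since $\int p\,d\mu=0$ and $\KL(\mu,\pi)\to0$, dividing by $D$ gives $l\le CR+K\delta(\epsilon)$. Letting $\epsilon\to0$,
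\begin{equation}\label{eq:lCR}
l\le CR .
\end{equation}
In the frozen case this reads $1\le C(1-\lambda)_+$, and $\theta\uparrow\alpha(\pi)$ gives \eqref{eq:L1}. So $\ls<1$, the linear case applies for every $\theta<\alpha(\pi)$, and the same limit gives \eqref{eq:L2}.

If $\alpha(\pi)=0$, then \eqref{eq:L1} is trivial. For \eqref{eq:L2}, use the linear family with $M=1$, a fixed set $T_1$ with $0<\pi(T_1)<1$, and any $R>(\varphi(a)-z)_+$. As $D\to\infty$, we have $\beta\ln w_1/D\to z-\varphi(a)$ and $\beta\ln w_0/D\to-R$ in probability. Hence $\|f_{EWA}\|^2/D\to a^2$ in probability. Then \eqref{eq:adm} with $\mu=\pi(\cdot\mid T_0)$ and $\eta=1/2$ gives $a^2\le CR$. Let $R$ decrease to $(\varphi(a)-z)_+$.
\end{proof}

This also proves the claim on projections made after Theorem~\ref{thm:exact}. If $\ls\ge1$, take the linear case with $a=1$ and $\lambda<1$ so close to $1$ that $\psi_{\lambda,1}(1)=-\lambda^{-1}\ln(1-\lambda)\ge\varphi(1)$. Then $R=0$, all the estimators are coordinate projections, and \eqref{eq:lCR} is impossible.

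\subsection{Proof of Theorem~\ref{thm:exact}}

For $0\le\lambda<1$, $\lambda\le\kappa\le1$ and $0\le a\le1$, put $z=2a-\kappa a^2$. Then $0\le\lambda z\le1-(1-\lambda)^2<1$, and
\[
\psi_{\lambda,\kappa}(a)=2a+a^2\Gamma(\lambda,\kappa,a),\qquad
\Gamma(\lambda,\kappa,a)=-\kappa+(2-\kappa a)^2\sum_{j\ge2}\frac{\lambda^{j-1}z^{j-2}}{j}.
\]
The function $\Gamma$ is jointly continuous, hence continuous in $(\lambda,\kappa)$ uniformly in $a$. Moreover $\partial_\kappa\psi_{\lambda,\kappa}(a)=-a^2/(1-\lambda z)\le-a^2$.

\emph{Upper bounds.} We claim that
\begin{equation}\label{eq:claim}
\ls\le\kappa_0<1\ \text{ and }\ \varphi\ge\psi_{\ls,\kappa_0}\quad\Longrightarrow\quad C_\star\le\frac1{1-\kappa_0}.
\end{equation}
Indeed, for $\kappa\in(\kappa_0,1)$ we have $\varphi(a)\ge\psi_{\ls,\kappa}(a)+(\kappa-\kappa_0)a^2$. By continuity of $\Gamma$, there is $\lambda\in(\ls,\kappa)$ with $\varphi\ge\psi_{\lambda,\kappa}$. Theorem~\ref{thm:upper} applies, and $H$ is finite because $\beta/\tau=\beta\lambda/2>\alpha(\pi)$. So $(1+\nu)/(1-\kappa)$ is admissible for every $\nu>0$, which proves \eqref{eq:claim}.

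The choice $\kappa_0=\ls$ gives the upper bound in (ii). The choice $\kappa_0=2\ls$ and \eqref{eq:psi} give the upper bound in (iv). If the infimum in (iii) is positive, continuity of $\Gamma$ gives $\varphi\ge\psi_{\ls,\kappa_0}$ for some $\kappa_0\in[\ls,1)$, so $C_\star<\infty$.

\emph{Lower bounds.} Statement (i) and the lower bound in (ii) follow from \eqref{eq:L1}. If $C$ is admissible, \eqref{eq:L2} shows that the infimum in (iii) is at least $1/C$. For $\varphi(a)=2a$, divide \eqref{eq:L2} by $a^2$ and let $a\to0$. Since $\Gamma(\ls,1,0)=2\ls-1$, we get $C(1-2\ls)\ge1$, which completes (iv). All these lower bounds use only Gaussian white noise. \qed

\subsection{Proof of Propositions~\ref{prop:as} and~\ref{prop:profile}}

In both counterexamples $f_0=0$, and $e_0,\dots,e_N$ is the canonical basis of $\R^{N+1}$.

\begin{lem}\label{lem:spike}
If $N\ge g^2e^{g^2/2}$, a vector $\zeta$ uniform on $\{\pm ge_j:1\le j\le N\}$ satisfies \eqref{eq:subg} with $\sigma=1$.
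\end{lem}

\begin{proof}
For $i\ge1$ we have $(2i)!\ge2^ii!\,2^{i-1}(i-1)!$ and
\[
\frac{g^{2i}}{2^{i-1}(i-1)!}\le g^2e^{g^2/2}\le N .
\]
Therefore
\[
\E e^{\langle v,\zeta\rangle}=1+\sum_{i\ge1}\frac{g^{2i}}{N(2i)!}\sum_{j=1}^Nv_j^{2i}\le\sum_{i\ge0}\frac{\|v\|^{2i}}{2^ii!}=e^{\|v\|^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Choose $0<\theta<\alpha(\pi)$, $\lambda=2\theta/\beta$ and $R>(1-\lambda)_+$ such that $CR<1$. With $m$ and $M$ from Lemma~\ref{lem:sets}, let $N=\lfloor M/2\rfloor$, define $g>0$ by $g^2e^{g^2/2}=N$, and put $D=g^2/\lambda^2$. Then $g^2\sim2\theta m$, so $\beta m=\lambda D+o(D)$.

Take $W=\zeta$. Assign the $2N$ vectors $\pm\sqrt D\,e_j$ to $T_1,\dots,T_{2N}$, and the vector $\sqrt{RD}\,e_0$ to the rest $T'$ of $\T$. Up to a common factor, the vector pointing in the direction of $\zeta$ has weight
\[
e^{(-D+2\lambda D-\beta m)/\beta+O(1)}=e^{-(1-\lambda)D/\beta+o(D)}.
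\]
All the others together have weight at most $e^{-D/\beta}+e^{-RD/\beta}$, which is negligible in comparison. Hence $\|f_{EWA}\|^2=(1+o(1))D$, uniformly over the values of $\zeta$. For $\mu=\pi(\cdot\mid T')$, the right side in the proposition is $CRD+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
The upper bound is Theorem~\ref{thm:upper}(ii) with $\mu=\delta_t$, $\eta=e^{-xD}$, $\nu=\sqrt{2x/R}$, and $\kappa=\lambda$ equal to the minimizer in $B$.

For the converse, put $\lambda=2/\beta$, $h=\sqrt{2x}$ and $S=((\sqrt R+h)^2+\beta L)^{1/2}$. Define $v$ and $y\ge0$ by
\[
v=h+\min\{S,\,h(1-\lambda)/\lambda\},\qquad(v-h)^2+(1-\lambda)y^2=S^2 .
\]
If $h(1-\lambda)/\lambda\le S$, then $v^2+y^2=S^2/(1-\lambda)+h^2/\lambda$. Otherwise $v^2+y^2=(S+h)^2$, which is the expression defining $B$ evaluated at $h/(S+h)>\lambda$. In both cases $v^2+y^2\ge B$. By decreasing $v$ slightly and then perturbing $y$ and $h$, we obtain positive $v,y,h$ such that
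\begin{equation}\label{eq:strict}
h^2<2x,\qquad v^2+y^2>B',\qquad(v-h)^2+(1-\lambda)y^2<(\sqrt R+h)^2+\beta L .
\end{equation}

Let $g=\lambda y\sqrt D$ and $N=\lceil g^2e^{g^2/2}\rceil$, so that $\beta\ln(2N)=\lambda y^2D+o(D)$. Take $W=Ze_0+\zeta$, with $Z$ standard normal and independent of $\zeta$. This noise satisfies \eqref{eq:subg}. Give prior mass $e^{-LD}$ to $-\sqrt{RD}\,e_0$, and share the rest equally among the $2N$ vectors $\sqrt D(ve_0\pm ye_j)$.

Let $f^*$ be the one among these $2N$ vectors whose index and sign are those of $\zeta$. The total weight of the other $2N-1$, divided by that of $f^*$, is at most $2Ne^{-2\lambda y^2D/\beta}\to0$. On $\{Z\ge h\sqrt D\}$, the logarithm of the ratio of the weights of $f^*$ and $-\sqrt{RD}\,e_0$ is at least
\[
\frac D\beta\Bigl((\sqrt R+h)^2+\beta L-(v-h)^2-(1-\lambda)y^2\Bigr)+o(D),
\]
which tends to infinity by \eqref{eq:strict}. On this event, for large $D$,
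\[
\|f_{EWA}\|^2=(v^2+y^2+o(1))D>B'D .
\]
The event has probability $e^{-h^2D/2+o(D)}$, which exceeds $e^{-xD}$ for large $D$.
\end{proof}

\end{document}
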